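# A MAXIMUM PRINCIPLE FOR SWEEPING A MASS DISTRIBUTION BY A CONTROLLED MOVING SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a sweeping process in which one moving set, with hard constraints on its rate of change, acts on an arbitrary compactly supported distribution of noninteracting particles. The set is given by finitely many $C^2$ inequalities with linearly independent active gradients. The costs are Lipschitzian and may be nonconvex in the velocities, and the terminal state is free. We prove a maximum principle in normal form for every $L^1$-local minimizer, without relaxation stability and without assumptions on the structure of the contact set. Its Hamiltonian includes the cost of returning to the faces released by a variation and is maximized over finite sequences of control values. Almost every particle also satisfies its own junction condition at regular times. For one particle and a moving half-space, the result removes the relaxation assumption from the necessary conditions of Colombo, Henrion, Hoang and Mordukhovich and corrects them when the rate bounds are active.

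**Keywords.** sweeping process, optimal control, ensembles, rate constraints, maximum principle, junction conditions.

**AMS (MOS) subject classification:** 49K21, 49J52, 49J53, 47J40

# 1 Introduction and Problem Formulation

Moreau's sweeping process [14] is the differential inclusion $-\dot x(t)\in N(x(t);C(t))$, which describes a point pushed by the boundary of a moving set. Colombo, Henrion, Hoang and Mordukhovich [6] proposed to treat this set as a control. Their main result [6, Theorem 7.3] gives necessary optimality conditions for one point and a half-space $\{x\mid\langle u(t),x\rangle\le b(t)\}$, where $u$ and $b$ have prescribed Lipschitz constants. It assumes that the problem is stable with respect to relaxation, and it contains no maximum condition. It also contains no multipliers for the Lipschitz bounds, which were later abandoned as leading to incomplete results [7, Remark 2.4].

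The theory has since been extended to polyhedra [4, 7], to inverse images of closed sets [12], and to prox-regular sets with free final time [5]. Endpoint constraints are treated through discrete approximations in [11]. The continuous-time conditions in [4, 5, 7, 12] concern a single trajectory that also minimizes a convexified problem, and [5, 7, 12] require additional regularity of its velocity. It is shown in [12] that the conventional maximum condition fails, and a modified one is given there. Global maximum conditions are known when the sweeping set is not controlled [3, 8].

Here we keep the rate bounds and let the moving set sweep a whole distribution of points, as in the uncontrolled model of [10]. Let
$$C(u):=\{x\in\mathbb R^n\mid g_i(x,u)\le0,\ i=1,\dots,m\},\qquad u\in\mathbb R^d.$$
Let $\mu$ be a Borel probability measure on a compact set $\Omega\subset C(u_0)$, and let $W$ be a compact subset of a Euclidean space. A *control* is a measurable function $w\colon[0,T]\to W$. It moves the set and the particles $\xi\in\Omega$ by
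$$\dot u=f_1(t,u,w),\quad u(0)=u_0,\qquad \dot x\in f_0(t,x,u,w)-N\big(x;C(u)\big),\quad x(0,\xi)=\xi. \tag{1.1}$$
Put $z:=(x,u)$ and $f:=(f_0,f_1)$, and let $D(z)$ be the matrix with columns $(\nabla_xg_i(z),0)$. Where the active gradients are linearly independent, (1.1) reads
$$\dot z=f(t,z,w)-D(z)\lambda,\quad g(z)\le0,\quad\lambda\ge0,\quad\langle\lambda,g(z)\rangle=0,\quad z(0,\xi)=(\xi,u_0), \tag{1.2}$$
with $z$ absolutely continuous and the *reaction* $\lambda$ integrable. Problem $(P)$ is to
$$\text{minimize}\quad J[w]:=\varphi\Big(\int_\Omega\psi\big(z(T,\xi)\big)\,d\mu\Big)+\int_\Omega\int_0^T\ell\big(t,z(t,\xi),\lambda(t,\xi),w(t)\big)\,dt\,d\mu .$$
By (1.2), this covers running costs that depend on $\dot x$ and $\dot u$. We fix a control $\bar w$ and impose the following standing assumptions.

**(H1)** $g$ is $C^2$, the vector function $\psi$ is $C^1$, and $\varphi$ is locally Lipschitzian. The functions $f$ and $\ell$ are measurable in $t$. On bounded sets they are bounded and Lipschitzian in the other variables, uniformly in $t$. Each $f(t,\cdot,\cdot)$ is $C^1$.

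**(H2)** For $w=\bar w$, system (1.2) has a solution $(\bar z,\bar\lambda)$ for every $\xi\in\Omega$. All points $\bar z(t,\xi)$ lie in a compact set $Z\subset\{g\le0\}$, at each point of which the vectors $\nabla_xg_i$ with $g_i=0$ are linearly independent.

We call $\bar w$ a *local minimizer* if $J[\bar w]\le J[w]$ for all controls $w$ close to $\bar w$ in $L^1$. Section 3 shows that $J$ is well defined for such controls.

Our main result, Theorem 7.2, is a normal maximum principle for every local minimizer under (H1) and (H2). Besides an adjoint system with sign conditions, it contains two conditions that we have not found in earlier work on controlled moving sets.

- The *maximum condition* is global and holds for every finite sequence of control values applied in quick succession. Such a variation releases some particles from the boundary, and the Hamiltonian includes the cost of catching them again.
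- The *junction condition* says that the Hamiltonian of almost every individual particle is continuous at regular times, although all particles share one control.

Neither $W$ nor $\ell$ need be convex, and $\bar w$ is only measurable. The relaxation stability conjectured in [6] is not needed, and we do not decide that conjecture. Unlike [5], we do not treat endpoint constraints or active gradients that are only positively independent.

The approximations in [6, 12] compensate a perturbation of the state by adjusting the moving set. This is in general impossible when a rate bound is active or when many particles touch the boundary. Maximum principles for averaged costs such as [1] do not apply either, since the dynamics is discontinuous. Its solution map need not even be directionally differentiable [2]. We therefore compare control variations with state variations that preserve complementarity, and bound the mismatch by an $L^1$ estimate for the reaction. This estimate rests on a theorem of Desch and Turi [9]. Other borrowed ideas are needle and chattering variations [15, 18], Gamkrelidze's form of the state constraint multiplier [15], the restriction to one branch of a complementarity constraint [17], and the classical Weierstrass–Erdmann shift of a corner.

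Section 2 collects the tools, and Section 3 proves the $L^1$ estimate. Section 4 defines the Hamiltonian. Sections 5 and 6 study the two kinds of variations. Section 7 contains the optimality conditions and three examples.

# 2 Tools of Variational Analysis

We write $|\cdot|$ for Euclidean norms, $\mathbb B$ for the closed unit ball, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for norms of functions of time. The symbols $N$ and $\partial$ denote the limiting normal cone and subdifferential [16]. The Clarke derivative $\ell^\circ$ of a Lipschitzian function is the support function of $\operatorname{co}\partial\ell$. The Clarke tangent cone $T_C(w;W)$ is convex, its polar is $\operatorname{cl}\operatorname{co}N(w;W)$, and $\operatorname{dist}(w+\alpha\omega;W)=o(\alpha)$ for $\omega\in T_C(w;W)$. Time is never included in differentiation.

**Lemma 2.1 (multiplier rule).** *Let $\varphi$ be Lipschitzian around $X$, let $\Lambda$ be linear, and let $\Gamma\colon\mathbb R^k\to\mathbb R$ be sublinear. Suppose that*
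$$\liminf_{\alpha\downarrow0}\frac{\varphi(X+\alpha\Lambda\kappa)-\varphi(X)}\alpha+\Gamma(\kappa)\ge0\quad\text{for all }\kappa\in\mathbb R^k_+ .$$
*Then $\Lambda^*\vartheta+\kappa^*\ge0$ for some $\vartheta\in\partial\varphi(X)$ and $\kappa^*\in\partial\Gamma(0)$.*

**Proof.** By Lipschitz continuity, zero is a regular subgradient at the origin of the sum of $\varphi(X+\Lambda\,\cdot)$, $\Gamma$, and the indicator function of $\mathbb R^k_+$. Apply the sum and chain rules [16, Corollary 10.9 and Theorem 10.6]. △

A pair $(s,\lambda)$ of vector functions is *complementary* if $s$ is absolutely continuous, $\lambda$ is integrable, $s\ge0$, $\lambda\ge0$, and $\langle s,\lambda\rangle=0$ a.e. Then
$$\dot s_i=0\ \text{ a.e. on }\{s_i=0\},\qquad\text{and hence}\qquad\lambda_i\dot s_i=0\ \text{ a.e.} \tag{2.1}$$

The theorem of Desch and Turi [9] states the following; see also [13] and [2, Theorem 1.1]. For a convex polyhedron $Q\subset\mathbb R^m$ with nonempty interior, the problem $\dot x\in k-N(x;Q)$, $x(0)=x_0$, has a unique solution, and $(x_0,k)\mapsto x$ is globally Lipschitzian from $Q\times L^1$ to $W^{1,1}$.

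**Lemma 2.2 (Lipschitz continuity of reactions).** *Let $M$ range over a compact set of symmetric positive definite matrices. For every $s_0\ge0$ and every input $h\in L^1(t_0,t_1)$ there is a unique complementary pair with $\dot s=h+M\lambda$ and $s(t_0)=s_0$. Two such pairs with the same $M$ satisfy*
$$\|\lambda-\tilde\lambda\|_1\le K_0\big(|s_0-\tilde s_0|+\|h-\tilde h\|_1\big),$$
*where $K_0$ depends only on the set of matrices.*

**Proof.** For fixed $M$, put $s=M^{1/2}x$ and apply the quoted theorem to $Q=\{x\mid M^{1/2}x\ge0\}$. Rescaling time shows that the constant $K_M$ does not depend on the interval. Solutions for a matrix $M'$ are solutions for $M$ with the input $h+(M'-M)\lambda$. Hence $2K_M$ works for $M'$ if $|M'-M|\le1/(2K_M)$. Compactness completes the proof. △

# 3 Reduction to a Complementarity System

We make the slack $s=-g(z)$ an independent variable. Put $y:=(z,s)$ and
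$$h:=-\nabla g(z)f,\qquad M(z):=\nabla_xg(z)\nabla_xg(z)^*,\qquad F:=(f,h),\qquad B(y)\lambda:=\big(-D(z)\lambda,\,M(z)\lambda\big).$$
A pair $(y,\lambda)$ with $y$ absolutely continuous is called complementary if $(s,\lambda)$ is. The function $s+g(z)$ is constant along solutions of
$$\dot y=F(t,y,w)+B(y)\lambda. \tag{3.1}$$
Hence the solutions of (1.2) are the complementary solutions of (3.1) that start at $(\xi,u_0,-g(\xi,u_0))$. We write $\bar y=(\bar z,\bar s)$ for the reference solution.

Let $Y_0:=\{(z,-g(z))\mid z\in Z\}$. Choose $L$ so that every $F(t,\cdot,w)$ with $w\in W$ is bounded by $L-1$ and $L$-Lipschitzian on $Y_0+\mathbb B$. A *field* is a mapping $\Phi(t,y)$, measurable in $t$, that is bounded by $L$ and $L$-Lipschitzian in $y$ on this set. We consider the equation
$$\dot y=\Phi(t,y)+B(y)\lambda \tag{3.2}$$
in the *tube* $|y-\bar y(t,\xi)|\le\rho$.

**Theorem 3.1 (uniform stability).** *There are $\rho,\varepsilon_0,K>0$ such that the following hold for every $\xi\in\Omega$ and every field $\Phi$.*

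**(i)** *If $(y,\lambda)$ is a complementary solution of (3.2) in the tube on $[t_0,t_1]$, then $|\lambda|\le K$ a.e. For every complementary pair $(\tilde y,\tilde\lambda)$ in the tube on this interval,*
$$\|y-\tilde y\|_\infty+\|\lambda-\tilde\lambda\|_1\le K\Big(|y(t_0)-\tilde y(t_0)|+\big\|\dot{\tilde y}-\Phi(\cdot,\tilde y)-B(\tilde y)\tilde\lambda\big\|_1\Big). \tag{3.3}$$

**(ii)** *If $y_0=(z_0,s_0)$, $s_0\ge0$, and $|y_0-\bar y(0,\xi)|+\|\Phi(\cdot,\bar y)-F(\cdot,\bar y,\bar w)\|_1\le\varepsilon_0$, then (3.2) has a unique complementary solution on $[0,T]$ with $y(0)=y_0$. It stays in the tube.*

**Proof.** Put $\widetilde M(y):=M(z)+\operatorname{diag}(s)$. For complementary pairs, $\widetilde M(y)\lambda=M(z)\lambda$. By (H2), $\widetilde M$ is positive definite on $Y_0$, and therefore on $Y_0+\rho\mathbb B$ for small $\rho\le1$. Let $K_0$ be the constant of Lemma 2.2 for these matrices and their principal submatrices.

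Write $\Phi=(\Phi_z,\Phi_s)$. By (2.1) we have $\langle\lambda,\widetilde M(y)\lambda\rangle=-\langle\lambda,\Phi_s\rangle$, which bounds $\lambda$. In particular, the arcs $\bar y(\cdot,\xi)$ have a common Lipschitz constant. After decreasing $\rho$, we find $\delta_0>0$ such that
$$|\widetilde M(y)-M_0|\le1/(2K_0),\qquad M_0:=\widetilde M\big(\bar y(t_0,\xi)\big),$$
in the part of the tube over $[t_0,t_0+\delta_0]$, for every $t_0$.

On such an interval, $(s,\lambda)$ solves the problem of Lemma 2.2 with the matrix $M_0$ and the input
$$\Phi_s(t,y)+\big(\widetilde M(y)-M_0\big)\lambda. \tag{3.4}$$
The same holds for $(\tilde s,\tilde\lambda)$, with the $s$-component of the defect $e:=\dot{\tilde y}-\Phi(\cdot,\tilde y)-B(\tilde y)\tilde\lambda$ added. The two inputs differ by at most $K|y-\tilde y|+|\lambda-\tilde\lambda|/(2K_0)+|e|$. Hence
$$\int_{t_0}^t|\lambda-\tilde\lambda|\le2K_0\Big(|y(t_0)-\tilde y(t_0)|+\int_{t_0}^t\big(K|y-\tilde y|+|e|\big)\Big).$$
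Since also $|\dot y-\dot{\tilde y}|\le K|y-\tilde y|+K|\lambda-\tilde\lambda|+|e|$, Gronwall's lemma gives (3.3) on this interval. Iterating at most $T/\delta_0+1$ times proves (i).

For local existence from an interior point $(t_0,y_0)$ of the tube, consider the pairs $(y,\lambda)\in C\times L^1$ on $[t_0,t_0+\delta]$ with $y$ in the tube and $\|\lambda\|_1\le2K_0L\delta$. Let $(s^+,\lambda^+)$ be given by Lemma 2.2 for $M_0$ and the input (3.4). Put $z^+(t):=z_0+\int_{t_0}^t(\Phi_z(\cdot,y)-D(z)\lambda^+)$. For small $\delta$, this maps the set of pairs into itself, and differences satisfy
$$\|\Delta\lambda^+\|_1\le\tfrac12\|\Delta\lambda\|_1+K\delta\|\Delta y\|_\infty,\qquad\|\Delta y^+\|_\infty\le K\|\Delta\lambda\|_1+K\delta\|\Delta y\|_\infty .$$
Thus for small $\delta$ the mapping is a contraction in the norm $\|\lambda\|_1+\|y\|_\infty/(4K)$, and its fixed point solves (3.2).

By (3.3) with $\tilde y=\bar y$, every solution in (ii) satisfies $|y-\bar y|\le K\varepsilon_0\le\rho/2$ as long as it is in the tube. It therefore stays there, extends to $[0,T]$, and is unique by (3.3). △

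Consequently, every control close to $\bar w$ in $L^1$ generates unique trajectories. The mapping $\xi\mapsto(y,\lambda)$ is continuous into $C\times L^1$, so we may take jointly measurable versions. From now on, $K$ denotes constants that depend only on the data and on $\bar w$.

# 4 Calculating the Effective Hamiltonian

Define the sets of *pushing* and of *active* indices by
$$I=I(t,\xi):=\{i\mid\bar\lambda_i(t,\xi)>0\},\qquad A=A(t,\xi):=\{i\mid\bar s_i(t,\xi)=0\}.$$
Vectors in $\mathbb R^I$ are extended by zero to $\mathbb R^m$. For every $\xi$ and a.e. $t$, we have $I\subset A$ and, by (2.1),
$$h_I(t,\bar z,\bar w)+M_{II}(\bar z)\bar\lambda=0. \tag{4.1}$$
Fix such a pair $(t,\xi)$.

A *profile* is a step function $v\colon[0,1)\to W$. We extend it by $v(r):=\bar w(t)$ for $r\ge1$. Let $(s^v,\nu^v)$ be the complementary solution in $\mathbb R^I$ of the frozen problem
$$\frac{ds^v}{dr}=h_I\big(t,\bar z,v(r)\big)+M_{II}(\bar z)\nu^v(r),\qquad s^v(0)=0,\qquad r\ge0. \tag{4.2}$$
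It describes, on a fast time scale, the response of the particle to $v$ and its later return to the faces in $I$. Put
$$H(t,z,p,\lambda,w):=\langle p,f(t,z,w)-D(z)\lambda\rangle-\ell(t,z,\lambda,w).$$
We denote by $\bar H$ and $\bar\ell$ the values of $H$ and $\ell$ at $(\bar z,\bar\lambda,\bar w)$. The *effective Hamiltonian* is
$$H^\sharp(t,\xi,p,v):=\bar H+\int_0^\infty\Big[H\big(t,\bar z,p,\nu^v(r),v(r)\big)-\bar H\Big]dr. \tag{4.3}$$
It equals $\bar H$ for the constant profile $\bar w(t)$.

**Proposition 4.1 (properties of the frozen problem).** *The following assertions hold.*

**(i)** *We have $|\nu^v|\le K$, and $(s^v,\nu^v)=(0,\bar\lambda)$ for $r\ge1+K/\min_{i\in I}\bar\lambda_i$. Moreover,*
$$\int_0^\infty|\nu^v-\nu^{v'}|\,dr\le K\int_0^1|v-v'|\,dr,\qquad\int_0^\infty|\nu^v-\bar\lambda|\,dr\le K.$$

**(ii)** $\displaystyle M_{II}(\bar z)\int_0^\infty(\nu^v-\bar\lambda)\,dr=-\int_0^1\big[h_I(t,\bar z,v(r))-h_I(t,\bar z,\bar w)\big]dr$.

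**(iii)** *Let $v\equiv w$ and $\lambda^w:=-M_{II}(\bar z)^{-1}h_I(t,\bar z,w)$. If $\lambda^w\ge0$, then $H^\sharp=H(t,\bar z,p,\lambda^w,w)$. If $I=\{i\}$ and $\lambda^w_i<0$, then*
$$H^\sharp=H(t,\bar z,p,0,w)+\frac{|\lambda_i^w|}{\bar\lambda_i}\Big[H(t,\bar z,p,0,\bar w)-\bar H\Big].$$

**Proof.** The bound on $\nu^v$ follows from (2.1) as in Theorem 3.1. For $r>1$, (4.1) gives $ds^v/dr=M_{II}(\nu^v-\bar\lambda)$. Thus $E:=\langle s^v,M_{II}^{-1}s^v\rangle$ satisfies
$$E'=-2\langle s^v,\bar\lambda\rangle\le-K^{-1}\sqrt E\,\min_{i\in I}\bar\lambda_i,\qquad E(1)\le K,$$
so $E$ vanishes within the stated time. The integral bounds follow from Lemma 2.2, the second one with $v'\equiv\bar w(t)$. Integrating (4.2) gives (ii).

In the first case of (iii), the solution is $(0,\lambda^w)$ on $[0,1)$. In the second, $\nu^v=0$ until $r=1+|\lambda_i^w|/\bar\lambda_i$, when $s^v$ returns to zero. △

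By Lemma 2.2, $\nu^v$ depends continuously in $L^1_{\rm loc}$ on the matrix and the input of (4.2). Hence the integrals above are measurable in $(t,\xi)$.

# 5 Well-Posed Chattering Approximations

A *variation* $V$ consists of a bounded measurable function $\omega(t)\in T_C(\bar w(t);W)$ and a finite list of triples $(\gamma_j,E_j,v_j)$, $j=1,\dots,k$. Here $\gamma_j>0$, $E_j\subset[0,T]$ is an interval, and $v_j$ is a profile. Variations are added by adding the functions $\omega$ and joining the lists. They are multiplied by positive numbers by scaling $\omega$ and the $\gamma_j$. With $\gamma_j(t):=\gamma_j1_{E_j}(t)$, define the bounded functions
$$\begin{aligned}
\lambda_V(t,\xi)&:=\sum_j\gamma_j(t)\int_0^\infty(\nu^{v_j}-\bar\lambda)\,dr,\\
\ell_V(t,\xi)&:=\sum_j\gamma_j(t)\int_0^\infty\big[\ell(t,\bar z,\nu^{v_j},v_j)-\bar\ell\,\big]dr,\\
e_V(t,\xi)&:=\nabla_wF(t,\bar y,\bar w)\omega+\sum_j\gamma_j(t)\int_0^1\big[F(t,\bar y,v_j)-F(t,\bar y,\bar w)\big]dr+B(\bar y)\lambda_V .
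\end{aligned}$$
Constants in $O(\cdot)$ may depend on $V$, but not on $t$, $\xi$, or the small parameters. Terms $o(\alpha)$ may also depend on $\xi$. The constants $K$ do not depend on $V$.

For small $\alpha>0$, let $w^\alpha(t)$ be a measurable projection of $\bar w(t)+\alpha\omega(t)$ onto $W$. Then $(w^\alpha-\bar w)/\alpha\to\omega$ pointwise and boundedly.

Next cut the time axis into slots of length $\delta/k$, labeled cyclically by $j=1,\dots,k$. If a slot with label $j$ starts at $t_0\in E_j$, insert the *needle*
$$w^\delta(t):=v_j\Big(\frac{t-t_0}{\alpha\gamma_j\delta}\Big),\qquad t_0\le t<t_0+\alpha\gamma_j\delta .$$
Elsewhere put $w^\delta:=w^\alpha$; if the list is empty, there are no needles. Then $\|w^\delta-\bar w\|_1=O(\alpha)$. Let $(y^\delta,\lambda^\delta)$ be the trajectory of $w^\delta$. We first let $\delta\downarrow0$ along a fixed sequence, keeping $\alpha$ fixed.

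**Theorem 5.1 (first-order effect of chattering).** *For every $\xi\in\Omega$ and small $\alpha$, the arcs $y^\delta$ converge uniformly to an arc $y^\alpha$. There are functions $\tilde\lambda^\alpha$ and $\beta^\alpha$ such that $(y^\alpha,\tilde\lambda^\alpha)$ is complementary, $|\tilde\lambda^\alpha|\le K$, and*
$$0\le\beta^\alpha\le\sum_{i\notin I}\tilde\lambda_i^\alpha,\qquad\beta^\alpha=O(\alpha), \tag{5.1}$$
$$\big\|\dot y^\alpha-F(\cdot,y^\alpha,\bar w)-B(y^\alpha)\tilde\lambda^\alpha-\alpha e_V\big\|_1=o(\alpha), \tag{5.2}$$
$$\limsup_{\delta\downarrow0}\int_0^T\ell(t,z^\delta,\lambda^\delta,w^\delta)\,dt\le\int_0^T\big[\ell(t,z^\alpha,\tilde\lambda^\alpha,w^\alpha)+\alpha\ell_V+K\beta^\alpha\big]dt+o(\alpha). \tag{5.3}$$

**Proof.** *Step 1: averaging.* Let $(y^\alpha,\lambda^\alpha)$ be the solution of (3.2) that starts at $\bar y(0,\xi)$, for the field
$$\Phi^\alpha(t,y):=F(t,y,w^\alpha)+\alpha\sum_j\gamma_j(t)\int_0^1\big[F(t,y,v_j(r))-F(t,y,w^\alpha)\big]dr .$$
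By Theorem 3.1,
$$\|y^\alpha-\bar y\|_\infty+\|\lambda^\alpha-\bar\lambda\|_1=O(\alpha). \tag{5.4}$$
The arcs $y^\delta$ are uniformly Lipschitzian, and the $\lambda^\delta$ are uniformly bounded. Since the $v_j$ are step functions, $F(\cdot,y,w^\delta)\to\Phi^\alpha(\cdot,y)$ weakly$^*$ for each continuous $y$. Complementarity is preserved under uniform convergence of $s$ and weak$^*$ convergence of $\lambda$. By uniqueness, $y^\delta\to y^\alpha$ uniformly and $\lambda^\delta\to\lambda^\alpha$ weakly$^*$.

Pass to a subsequence that realizes the upper limit in (5.3) and along which $\ell(\cdot,z^\delta,\lambda^\delta,w^\delta)$ converges weakly$^*$ to some $\ell^*$. Estimate (3.3) on $[t,t+\varepsilon]$ gives $\limsup_\delta\int_t^{t+\varepsilon}|\lambda^\delta-\lambda^\alpha|\le\varepsilon\,O(\alpha)$. The needles have density $O(\alpha)$, and therefore
$$\ell^*(t)\le\ell(t,z^\alpha,\lambda^\alpha,w^\alpha)+O(\alpha)\quad\text{a.e.} \tag{5.5}$$

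*Step 2: the good times.* Put $A^\alpha(t):=\{i\mid s_i^\alpha(t)=0\}$ and
$$G_\alpha:=\big\{t\ \big|\ I\subset A^\alpha\subset A\ \text{ and }\ \bar\lambda_i\ge\sqrt\alpha\ \text{ for all }i\in I\big\}.$$
For a.e. $t\notin G_\alpha$, some index satisfies $0<\bar\lambda_i<\sqrt\alpha$, or $|\lambda_i^\alpha-\bar\lambda_i|\ge\sqrt\alpha$, or $0<\bar s_i\le O(\alpha)$. By (5.4), the measure of $[0,T]\setminus G_\alpha$ tends to zero.

For a.e. $t\in G_\alpha$, both $\lambda^\alpha$ and $\bar\lambda$ are supported in $A^\alpha$, and the $A^\alpha$-components of $\dot s^\alpha$ and $\dot{\bar s}$ vanish. Thus the two reactions solve uniformly invertible linear systems whose data differ by $O(\alpha)$. Hence $\lambda^\alpha-\bar\lambda=O(\alpha)$ on $G_\alpha$. Define
$$\tilde\lambda^\alpha:=\lambda^\alpha-\alpha1_{G_\alpha}\lambda_V,\qquad\beta^\alpha:=1_{G_\alpha}\sum_{i\notin I}\lambda_i^\alpha .$$
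Only components with $s_i^\alpha=0$ and $\lambda_i^\alpha\ge\sqrt\alpha-O(\alpha)$ are changed. So $(y^\alpha,\tilde\lambda^\alpha)$ is complementary, and (5.1) holds. The function $\alpha^{-1}[\dot y^\alpha-F(\cdot,y^\alpha,\bar w)-B(y^\alpha)\tilde\lambda^\alpha]$ is bounded and tends to $e_V$ in measure. This proves (5.2).

For $t\in G_\alpha$, put $\lambda^0:=-M_{II}(z^\alpha)^{-1}h_I(t,z^\alpha,w^\alpha)$. By (4.1), $\lambda^0=\bar\lambda+O(\alpha)$, so $\lambda^0\ge0$. By Proposition 4.1(ii), the equation $\dot s^\alpha_I=0$ becomes
$$M_{II}(z^\alpha)\big(\lambda^\alpha_I-\alpha\lambda_V-\lambda^0\big)+M_{I,I^c}(z^\alpha)\lambda^\alpha_{I^c}=O(\alpha^2).$$
Consequently,
$$|\tilde\lambda^\alpha-\lambda^0|\le K\beta^\alpha+O(\alpha^2)\quad\text{a.e. on }G_\alpha. \tag{5.6}$$

*Step 3: a periodic model.* Regard $t\mapsto(f(t,\cdot),\ell(t,\cdot))$ as a mapping into the continuous functions on a large compact set. Fix $t\in G_\alpha$ that is a Lebesgue point of this mapping and of $\ell^*$, $\lambda^\alpha$, and $w^\alpha$. We also require that the relations above hold at $t$ and that $t$ is not an endpoint of any $E_j$. Almost every $t\in G_\alpha$ qualifies. Freeze $I$, $\lambda^0$, and the problems (4.2) at $t$. Let $\hat w^\delta$ equal $w^\delta$ on the needles and $w^\alpha(t)$ elsewhere.

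We construct a complementary pair $(\hat s^\delta,\hat\nu^\delta)$ in $\mathbb R^I$ near $t$. Let $r_\alpha:=1+K/\sqrt\alpha$ bound the return time in Proposition 4.1(i). In a slot with label $j$ that starts at $t_0$ and carries a needle, put
$$(\hat s^\delta,\hat\nu^\delta)(t_0+\alpha\gamma_j\delta r):=\big(\alpha\gamma_j\delta\,s^{v_j}(r),\ \nu^{v_j}(r)\big),\qquad0\le r\le r_\alpha .$$
These pieces occupy a fraction $O(\sqrt\alpha)$ of their slots. Elsewhere put $(\hat s^\delta,\hat\nu^\delta):=(0,\lambda^0)$.

On $[t,t+\varepsilon]$, view $(\hat s^\delta,\hat\nu^\delta)$ and $(s_I^\delta,\lambda_I^\delta)$ as solutions in Lemma 2.2 with the matrix $M_{II}(z^\alpha(t))$. Compare their inputs with $h_I(t,z^\alpha(t),\hat w^\delta(\cdot))$.

- For the first pair, the difference is $O(\alpha)$ on the pieces just defined and zero elsewhere.
- For the second pair, the difference consists of the term $M_{I,I^c}\lambda^\delta_{I^c}$ and the errors due to freezing. Since $\lambda^\delta\ge0$ and $\lambda^\delta\to\lambda^\alpha$ weakly$^*$, the upper limit in $\delta$ of its $L^1$-norm is at most $\varepsilon K\beta^\alpha(t)+o(\varepsilon)$.

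Both initial values tend to zero as $\delta\downarrow0$. Lemma 2.2, together with the same bound for the components outside $I$, gives
$$\limsup_{\delta\downarrow0}\int_t^{t+\varepsilon}|\lambda^\delta-\hat\nu^\delta|\le\varepsilon\big(K\beta^\alpha(t)+O(\alpha^{3/2})\big)+o(\varepsilon).$$

Put $\ell^0:=\ell(t,z^\alpha(t),\lambda^0,w^\alpha(t))$. The function $\ell(t,z^\alpha(t),\hat\nu^\delta,\hat w^\delta)-\ell^0$ vanishes off the pieces. On them it differs by $O(\alpha)$ from the integrand defining $\ell_V$. Its mean over a period is therefore $\alpha\ell_V(t,\xi)+O(\alpha^{3/2})$. Letting $\delta\downarrow0$ and then $\varepsilon\downarrow0$, and using (5.6), we obtain
$$\ell^*(t)\le\ell(t,z^\alpha,\tilde\lambda^\alpha,w^\alpha)+\alpha\ell_V+K\beta^\alpha+O(\alpha^{3/2})\quad\text{a.e. on }G_\alpha .$$
Integrating this over $G_\alpha$, and (5.5) over its complement, proves (5.3). △

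# 6 Variations Preserving Complementarity

Fix $\xi\in\Omega$. A time $c\in(0,T)$ is *regular for $\xi$* if the following two conditions hold.

- The control $\bar w$ and the mapping $t\mapsto(f(t,\cdot),\ell(t,\cdot))$ are approximately continuous at $c$, the latter in the uniform norm on each compact set.
- The reaction $\bar\lambda(\cdot,\xi)$ has one-sided approximate limits $\bar\lambda(c\pm)$.

At such a time, $\dot{\bar y}$ and $\bar\ell$ also have one-sided approximate limits. We have
$$\dot{\bar y}(c\pm)=F\big(c,\bar y(c),\bar w(c)\big)+B\big(\bar y(c)\big)\bar\lambda(c\pm), \tag{6.1}$$
and $\bar y(c+r)=\bar y(c)+r\dot{\bar y}(c\pm)+o(r)$ for $\pm r>0$. For $i\in A(c,\xi)$, it follows from $\bar s\ge0$ and (2.1) that
$$\pm\dot{\bar s}_i(c\pm)\ge0,\qquad\bar\lambda_i(c\pm)\,\dot{\bar s}_i(c\pm)=0. \tag{6.2}$$
For the other indices, $\bar\lambda_i(c\pm)=0$.

A *test* $\tau$ for $\xi$ consists of a finite set $S$ of regular times, real numbers $\theta_c$ for $c\in S$, a measurable function $\eta$ with values in $\mathbb R^m$, and a function $\chi=(\zeta,\sigma)$ with values in $\mathbb R^{n+d}\times\mathbb R^m$ that is Lipschitzian on each component of $[0,T]\setminus S$. For some $R\ge\max_c|\theta_c|$ we require:

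**(T1)** $\chi(0)=0$, and a.e. we have $|\eta_i|\le R\bar\lambda_i$ and $\sigma_i\bar\lambda_i=0$ for all $i$.

**(T2)** For all small $\alpha>0$, we have $\bar s(t)+\alpha\sigma(t)\ge0$ whenever $\operatorname{dist}(t;S)\ge R\alpha$.

**(T3)** For $c\in S$, we have $\chi(c\pm)=\chi_c+\theta_c\dot{\bar y}(c\pm)$, where $\chi_c=(\zeta_c,\sigma_c)$ satisfies $\sigma_{c,i}\ge0$ and $\sigma_{c,i}\bar\lambda_i(c\pm)=0$ for $i\in A(c,\xi)$.

By (T1) and (T2), any regular time may be added to $S$ with $\theta_c=0$. Together with the identity $\bar s+\alpha(\sigma+\sigma')=\frac12(\bar s+2\alpha\sigma)+\frac12(\bar s+2\alpha\sigma')$, this shows that tests form a convex cone. Define
$$e_\tau:=\dot\chi-\nabla_y\big[F(t,y,\bar w)+B(y)\bar\lambda\big]_{y=\bar y}\,\chi-B(\bar y)\eta,\qquad\ell_\tau:=\sum_{c\in S}\theta_c\big[\bar\ell(c+)-\bar\ell(c-)\big].$$
We call the intervals $[c-R\alpha,c+R\alpha]$, $c\in S$, the *windows*. Below, $\ell^\circ$ is taken at $(\bar z,\bar\lambda,\bar w)$, and the terms $o(\alpha)$ may depend on $\tau$.

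**Proposition 6.1 (realization of tests).** *For small $\alpha$, let $(y^\tau,\lambda^\tau)$ solve (3.2) with $\Phi=F(\cdot,\cdot,\bar w)+\alpha e_\tau$ and $y^\tau(0)=\bar y(0)$. Then $y^\tau(T)=\bar y(T)+\alpha\chi(T)+o(\alpha)$. The integral of $\sum_{i\notin I}\lambda_i^\tau$ outside the windows is $o(\alpha)$. With $w^\alpha$ from Section 5,*
$$\int_0^T\big[\ell(t,z^\tau,\lambda^\tau,w^\alpha)-\bar\ell\,\big]dt\le\alpha\int_0^T\ell^\circ(\zeta,\eta,\omega)\,dt+\alpha\ell_\tau+o(\alpha).$$

**Proof.** Outside the windows put $(\hat y,\hat\lambda):=(\bar y+\alpha\chi,\bar\lambda+\alpha\eta)$. In the window around $c$ put
$$\hat y(t):=\bar y(c)+\alpha\chi_c+(t-c+\alpha\theta_c)\,\dot{\bar y}(c\pm),\qquad\hat\lambda(t):=\bar\lambda(c\pm),$$
where the sign is that of $t-c+\alpha\theta_c$. By (T1)–(T3) and (6.2), this pair is complementary on each of the finitely many resulting intervals. By (T3), the jumps of $\hat y$ at the ends of the windows are $o(\alpha)$.

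The defect $\dot{\hat y}-F(\cdot,\hat y,\bar w)-\alpha e_\tau-B(\hat y)\hat\lambda$ has $L^1$-norm $o(\alpha)$. Outside the windows this follows by dominated convergence. Inside them it follows from (6.1) and approximate continuity. Applying (3.3) successively on these intervals, we get
$$\|y^\tau-\hat y\|_\infty+\|\lambda^\tau-\hat\lambda\|_1=o(\alpha).$$

It thus suffices to check the assertions for $(\hat y,\hat\lambda)$. The first two are immediate. For the third, use Fatou's lemma outside the windows. In the window around $c$, the switching time is moved from $c$ to $c-\alpha\theta_c$. This changes the cost by $\alpha\theta_c[\bar\ell(c+)-\bar\ell(c-)]+o(\alpha)$. △

# 7 Necessary Optimality Conditions

A *test family* assigns a test $\tau(\xi)$ to each $\xi\in\Omega$ so that $\chi$, $\dot\chi$, $\eta$, $\zeta(T,\cdot)$, and $\ell_\tau$ are bounded and measurable. Put
$$\bar X:=\int_\Omega\psi\big(\bar z(T,\xi)\big)\,d\mu,\qquad X_\tau:=\int_\Omega\nabla\psi\big(\bar z(T,\xi)\big)\zeta(T,\xi)\,d\mu .$$
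Double integrals are taken over $[0,T]\times\Omega$ with respect to $dt\,d\mu$. We begin with a condition that involves no multipliers.

**Theorem 7.1 (primal optimality condition).** *Let $\bar w$ be a local minimizer for $(P)$ under* (H1) *and* (H2). *There is $K$ such that, for every variation $V$ and every test family $\tau$,*
$$\liminf_{\alpha\downarrow0}\frac{\varphi(\bar X+\alpha X_\tau)-\varphi(\bar X)}\alpha+\int_\Omega\ell_\tau\,d\mu+\iint\Big[\ell_V+\ell^\circ(\zeta,\eta,\omega)+K|e_V-e_\tau|\Big]\ge0. \tag{7.1}$$

**Proof.** Fix $\xi$ and put $\Delta(\xi):=\|e_V-e_\tau\|_1$. By (5.2) and (3.3),
$$\|y^\alpha-y^\tau\|_\infty+\|\tilde\lambda^\alpha-\lambda^\tau\|_1\le K\alpha\Delta(\xi)+o(\alpha).$$
Use the first bound in (5.1) outside the windows and the second one inside them. With Proposition 6.1, this gives $\|\beta^\alpha\|_1\le K\alpha\Delta(\xi)+o(\alpha)$. Hence (5.3) and Proposition 6.1 yield
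$$|z^\alpha(T)-\bar z(T)-\alpha\zeta(T)|\le K\alpha\Delta(\xi)+o(\alpha),$$
$$\limsup_{\delta\downarrow0}\int_0^T\big[\ell(t,z^\delta,\lambda^\delta,w^\delta)-\bar\ell\,\big]dt\le\alpha\Big(\ell_\tau+\int_0^T\big[\ell_V+\ell^\circ(\zeta,\eta,\omega)\big]dt+K\Delta(\xi)\Big)+o(\alpha).$$
By Theorem 3.1, replacing $\bar w$ by $w^\delta$ changes the state and the integral cost by $O(\alpha)$, uniformly in $\xi$ and $\delta$. We may therefore apply Fatou's lemma on $\Omega$ twice to the inequality $\alpha^{-1}(J[w^\delta]-J[\bar w])\ge0$. First let $\delta\downarrow0$. Then let $\alpha\downarrow0$ along a sequence that realizes the lower limit in (7.1). Since $\varphi$ is Lipschitzian near $\bar X$, we obtain (7.1). △

Dualizing this inequality gives the main result.

**Theorem 7.2 (maximum principle for the controlled sweeping process).** *Let $\bar w$ be a local minimizer for $(P)$ under* (H1) *and* (H2). *Then there are $\vartheta\in\partial\varphi(\bar X)$ and bounded measurable functions $P$, $q$, and $a=(a_z,a_\lambda,a_w)$ on $[0,T]\times\Omega$, with*
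$$a\in\operatorname{co}\partial\ell(t,\bar z,\bar\lambda,\bar w)\ \text{ a.e.},\qquad p=(p_x,p_u):=P-\nabla g(\bar z)^*q,$$
*such that* (i)–(iv) *hold for $\mu$-a.e. $\xi$, and* (v) *and* (vi) *hold for a.e. $t$.*

**(i)** Adjoint equation. *The arc $P(\cdot,\xi)$ is Lipschitzian, $-P(T,\xi)=\nabla\psi(\bar z(T,\xi))^*\vartheta$, and*
$$\dot P=a_z-\nabla_z\big[f(t,z,\bar w)-D(z)\bar\lambda\big]_{z=\bar z}^*\,p+\sum_{i=1}^mq_i\nabla^2g_i(\bar z)\dot{\bar z}\quad\text{a.e.}$$

**(ii)** Reaction condition. *We have $\langle p_x,\nabla_xg_i(\bar z)\rangle+a_{\lambda,i}=0$ a.e. on $\{t\mid\bar\lambda_i>0\}$.*

**(iii)** Sign and slackness. *With the convention $q(T,\xi):=0$, the function $q_i$ is essentially nonincreasing on each relatively open interval of $(0,T]$ on which $\bar\lambda_i=0$ a.e. It is constant on each such interval on which $g_i(\bar z)<0$.*

**(iv)** Junction condition. *At every time $c$ regular for $\xi$, the one-sided approximate limits of $\bar H=H(t,\bar z,p,\bar\lambda,\bar w)$ exist and are equal.*

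**(v)** Maximum condition. *With $H^\sharp$ from (4.3),*
$$\int_\Omega\bar H\,d\mu=\max\Big\{\int_\Omega H^\sharp\big(t,\xi,p(t,\xi),v\big)\,d\mu\ \Big|\ v\ \text{is a profile}\Big\}.$$

**(vi)** Stationarity. $\displaystyle\int_\Omega\big[\nabla_wf(t,\bar z,\bar w)^*p-a_w\big]d\mu\in\operatorname{cl}\operatorname{co}N\big(\bar w(t);W\big)$.

**Proof.** *Step 1: the multipliers.* Let $\mathcal M$ be the set of all $(a,P,q)\in L^\infty([0,T]\times\Omega)$ with $a\in\operatorname{co}\partial\ell(t,\bar z,\bar\lambda,\bar w)$ and $|(P,q)|\le K$ a.e. This set is convex and weakly$^*$ compact. Consider the inequality
$$\langle\vartheta,X_\tau\rangle+\int_\Omega\ell_\tau\,d\mu+\iint\Big[\ell_V+\langle a,(\zeta,\eta,\omega)\rangle-\langle(P,q),e_V-e_\tau\rangle\Big]\ge0. \tag{7.2}$$

Take finitely many pairs $(V_1,\tau_1),\dots,(V_k,\tau_k)$ and apply (7.1) to $\sum_i\kappa_i(V_i,\tau_i)$ with $\kappa\in\mathbb R^k_+$. The quantities $X_\tau$, $\ell_\tau$, $e_\tau$, $\ell_V$, $e_V$, $\zeta$, $\eta$, $\omega$ depend linearly on $\kappa$. By measurable selection, the sum $\Gamma(\kappa)$ of the integral terms in (7.1) is the maximum over $\mathcal M$ of the integral terms in (7.2). This formula defines a sublinear function on $\mathbb R^k$, and each element of $\partial\Gamma(0)$ comes from an element of $\mathcal M$.

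Lemma 2.1 now gives a point of $\partial\varphi(\bar X)\times\mathcal M$ that satisfies (7.2) for all $k$ pairs. Each pair defines a closed subset of this compact set. By the finite intersection property, one point $(\vartheta,a,P,q)$ satisfies (7.2) for all pairs.

We will use the identity
$$\big\langle(P,q),F(t,y,w)+B(y)\lambda\big\rangle=\big\langle P-\nabla g(z)^*q,\ f(t,z,w)-D(z)\lambda\big\rangle. \tag{7.3}$$

*Step 2: variations of the control.* Take $\tau=0$. For $\omega=0$ and a single triple $(1,E,v)$, relations (7.2) and (7.3) give $\int_E\int_\Omega(H^\sharp-\bar H)\,d\mu\,dt\le0$. Since $E$ is arbitrary, the inner integral is nonpositive for a.e. $t$. Profiles have a countable $L^1$-dense subset, and $H^\sharp$ is Lipschitzian in $v\in L^1$ by Proposition 4.1(i). This proves (v).

An empty list gives $\iint\langle\nabla_wf^*p-a_w,\omega\rangle\le0$ for all bounded measurable selections $\omega$ of $T_C(\bar w(\cdot);W)$. This proves (vi).

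*Step 3: continuous tests.* From now on take $V=0$. A test family may be multiplied by the indicator of any measurable subset of $\Omega$. Hence the inequality for individual particles holds $\mu$-a.e., simultaneously for any countable collection of families. Below we take $\zeta$ and $\sigma$ from countable $C^1$-dense sets, and intervals whose endpoints are rational or equal to $T$.

First let $\sigma=0$ and $\eta=0$, and let $\pm\zeta(t)$ be smooth with $\zeta(0)=0$. Then
$$\big\langle\nabla\psi^*\vartheta,\zeta(T)\big\rangle+\int_0^T\big[\langle P,\dot\zeta\rangle+\langle a_z-\nabla_z\mathcal H,\zeta\rangle\big]dt=0,$$
where $\mathcal H$ is the right-hand side of (7.3) with $(\lambda,w)=(\bar\lambda,\bar w)$. The du Bois-Reymond lemma gives (i).

The tests with $\chi=0$ and $\eta_i=\pm\bar\lambda_i1_E$, where $E\subset[0,T]\times\Omega$ is measurable, give (ii).

Next let $\sigma_i\ge0$ be the only nonzero component. Take it smooth, with compact support in a relatively open interval of $(0,T]$ on which $\bar\lambda_i=0$ a.e. This is a test, and it gives $\int q_i\dot\sigma_i\,dt\ge0$. So $q_i$ is nonincreasing there, and $q_i(T-)\ge0$ if the interval contains $T$. If $\bar s_i>0$ on the interval, then $-\sigma_i$ is also a test. This proves (iii).

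*Step 4: junctions.* We have $\bar H=\langle P,\dot{\bar z}\rangle+\langle q,\dot{\bar s}\rangle-\bar\ell$. Let $c$ be regular. If $\dot{\bar s}_i(c\pm)\ne0$, then $\bar s_i>0$ near $c$ on that side, so $q_i$ is constant there. Otherwise $q_i\dot{\bar s}_i$ has approximate limit zero on that side. Thus the limits $\bar H(c\pm)$ exist.

Suppose that $\dot{\bar s}_i(c-)=\dot{\bar s}_i(c+)=0$ for all active $i$. Then (6.1) and (H2) give $\bar\lambda(c-)=\bar\lambda(c+)$, and (iv) follows from (i) and (iii). In the remaining case, $c$ is the first zero of some $\bar s_i$ after a rational time, or its last zero before one. It therefore suffices to treat countably many measurable functions $c(\xi)$.

Fix one of them and a rational $\varepsilon>0$. Consider the set of $\xi$ for which $c(\xi)\in(\varepsilon,T-\varepsilon)$ is regular and
$$\bar s_i(t)>0\ \text{ for }\ 0<\pm(t-c)\le\varepsilon\quad\text{whenever}\quad\dot{\bar s}_i(c\pm)\ne0 .$$
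This set and the one-sided limits on it are measurable, since they are defined by countably many limit operations on measurable functions. On this set put
$$S:=\{c\},\qquad\theta_c:=\theta\in\{-1,1\},\qquad\eta:=0,\qquad\chi(t):=\theta\Big(1-\frac{|t-c|}\varepsilon\Big)^{\!+}\dot{\bar y}(c\pm)\ \text{ for }\pm(t-c)>0 .$$
Condition (T1) is clear, and (T3) holds with $\chi_c=0$. Condition (T2) holds with $R=2$, because $\bar s_i(t)\ge\frac12|\dot{\bar s}_i(c\pm)|\,|t-c|$ near $c$. Integrating by parts with (i) and (iii) turns the inequality for the particle into
$$\theta\big[\bar H(c-)-\bar H(c+)\big]\ge0 .$$
Both signs of $\theta$ are allowed, and every regular $c(\xi)$ is covered by some $\varepsilon$. This proves (iv). △

Condition (iv) determines the value of $q_i$ before a particle meets the $i$-th face transversally at a regular time; see Example 7.6. No junction condition is asserted at times that are not regular. For autonomous data, the following conservation law holds with no such restriction.

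**Corollary 7.3 (constancy of the mean Hamiltonian).** *If $f$ and $\ell$ do not depend on $t$, then the multipliers in Theorem 7.2 can be chosen so that $\int_\Omega\bar H\,d\mu$ is a.e. constant.*

**Proof.** Add a control $\varrho\in[\frac12,\frac32]$ and a state $u_{d+1}(t):=\int_0^t\varrho$. Replace $f$ by $\varrho f$ and $\ell$ by $\varrho\,\ell(z,\lambda/\varrho,w)$, extended in a Lipschitzian way to $\varrho\le\frac14$. Add $K|u_{d+1}(T)-T|$ to the cost.

If $\int_0^T\varrho=T$, the change of time $t\mapsto u_{d+1}(t)$ turns a process of the new problem into a process of $(P)$ with the same cost. Its control tends to $\bar w$ in $L^1$ as $(w,\varrho)\to(\bar w,1)$. In general, replacing $\varrho$ by $T\varrho/\int_0^T\varrho$ changes the unpenalized cost by at most $K|u_{d+1}(T)-T|$, by Theorem 3.1. Hence $(\bar w,1)$ is a local minimizer of the new problem.

Apply Theorem 7.2 to it. By the chain rule, the old components of its multipliers satisfy (i)–(vi) for $(P)$. The new component $P_{d+1}$ does not depend on $t$. For the constant profile $(\bar w(t),\varrho)$, Proposition 4.1(iii) gives $H^\sharp=\varrho(\bar H+P_{d+1})$. The mean of this expression is maximal at the interior point $\varrho=1$, so $\int\bar H\,d\mu=-\int P_{d+1}\,d\mu$. △

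We now return to the problem of [6]. There a single point is swept by $\{x\mid\langle u,x\rangle\le b\}$ with $|u|=1$, $|\dot u|\le L_u$, and $|\dot b|\le L_b$. The cost is $\varphi(x(T))+\int_0^T\ell(x,\dot x)\,dt$, with $\varphi$ and $\ell$ locally Lipschitzian.

**Corollary 7.4 (the moving half-space).** *Let $(\bar x,\bar u,\bar b)$ be optimal for this problem, with $\dot{\bar x}=-\bar\lambda\bar u$. Then there are Lipschitzian arcs $P_x,P_u$ and bounded measurable functions $q$ and $(a_x,a_v)\in\operatorname{co}\partial\ell(\bar x,\dot{\bar x})$ such that, with $p_u:=P_u-q\bar x$, we have a.e.*
$$\begin{gathered}
\dot P_x=a_x+q\dot{\bar u},\qquad-P_x(T)\in\partial\varphi(\bar x(T)),\\
\dot P_u=\bar\lambda(P_x-a_v-2q\bar u)+\langle p_u,\bar u\rangle\dot{\bar u},\qquad P_u(T)=0,\\
\bar\lambda\big(\langle P_x-a_v,\bar u\rangle-q\big)=0,\\
p_u-\langle p_u,\bar u\rangle\bar u\in N(\dot{\bar u};L_u\mathbb B),\qquad q\in N\big(\dot{\bar b};[-L_b,L_b]\big),
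\end{gathered}$$
*and conditions* (iii)–(v) *of Theorem 7.2 hold.*

*If $|\dot{\bar u}|<L_u$ and $|\dot{\bar b}|<L_b$ a.e., then $\dot P_x=a_x$. In that case, for a.e. $t$ with $\dot{\bar x}(t)\ne0$, we have $P_x=a_v$ and*
$$\ell(\bar x,-\lambda\bar u)\ge\ell(\bar x,\dot{\bar x})+\langle P_x,-\lambda\bar u-\dot{\bar x}\rangle\quad\text{for}\quad0\le\lambda\le L_b+L_u|\bar x-\langle\bar x,\bar u\rangle\bar u| .$$

**Proof.** Take a Dirac measure $\mu$ and fix $u(0)$ and $b(0)$ at their optimal values. Put
$$g=\langle u,x\rangle-b,\qquad\dot u=w_1-\langle w_1,u\rangle u,\qquad\dot b=w_2,\qquad W=L_u\mathbb B\times[-L_b,L_b].$$
Every control gives a feasible half-space, and $\bar w=(\dot{\bar u},\dot{\bar b})$ gives the optimal one. For the running cost $\ell(x,-\lambda u)$, the chain rule and measurable selection yield $a_z=(a_x,-\bar\lambda a_v,0)$, $a_\lambda=-\langle a_v,\bar u\rangle$, and $a_w=0$. The $b$-component of $P$ vanishes. The displayed relations are then (i), (ii), and (vi).

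If the bounds are inactive, then $q=0$ and $P_u=\pi\bar u$ with $\pi$ Lipschitzian. The equation for $P_u$ becomes $\dot\pi\bar u=\bar\lambda(P_x-a_v)$. Its right-hand side is orthogonal to $\bar u$, so both sides vanish. The last inequality is (v) for constant profiles with $\lambda^w\ge0$. △

By [6, Corollary 5.9], the second part of Corollary 7.4 contains all the conclusions of [6, Theorem 7.3], with no relaxation assumption. The first example shows that those conclusions can fail when a bound is active.

**Example 7.5 (active rate bounds).** Let $n=1$, $x_0=0$, $T=1$, $L_u=1$, and $L_b=\frac12$, so that the speed bound in [6, (4.3)] equals $1$. Let $\varphi(x)=x$ and $\ell=0$. Every feasible $u$ is constant, so $|\dot x|\le\frac12$. Thus $\bar u=1$, $\bar x=\bar b=-t/2$ is optimal. By [6, Corollary 7.6], the conditions of [6, Theorem 7.3] would give $0\in\partial\varphi(\bar x(1))=\{1\}$. Corollary 7.4 holds with $P_x=q=-1$.

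In the next two examples, $n=d=1$, $g=u-x$, $\dot u=w$, $u_0=0$, $f_0=0$, and $T=1$. Thus $\dot x=\lambda$ and $p=(P_x+q,P_u-q)$.

**Example 7.6 (pushing a uniform layer).** Let $\mu$ be Lebesgue measure on $[0,1]$, let $W=[0,1]$, and let $\ell=\lambda^2$. Take the terminal cost $-\kappa u(1)$ with $\kappa=12/17$. Then $J=\int_0^1uw^2\,dt-\kappa u(1)$ is weakly lower semicontinuous, so a minimizer exists. Small constant controls have negative cost, and hence $U:=\bar u(1)>0$.

For a.e. $\xi<U$, the first contact time $c(\xi)$ is regular and the speed $\hat w(\xi):=\bar w(c(\xi))$ is positive, because $\bar u$ is Lipschitzian. Condition (i) gives $P=(0,\kappa)$. By (ii), $q=2\bar w$ while the particle is pushed. By (iii), $q$ is constant before $c(\xi)$, and $q=0$ for $\xi>U$. The Hamiltonian equals $(\kappa-q)\bar w$ before contact and $\kappa\bar w-\bar w^2$ afterwards. So (iv) gives $q=\hat w(\xi)$ before contact.

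Put $G(\xi):=\kappa-\int_\xi^U\hat w$. Where $\bar w>0$, condition (vi) says that $G(\bar u)\ge2\bar u\bar w$, with equality if $\bar w<1$. The mean Hamiltonian $\bar wG(\bar u)-\bar u\bar w^2$ is then positive a.e. where $\bar w>0$, and zero where $\bar w=0$. By Corollary 7.3, $\bar w>0$ a.e.

Solving $G'=\hat w=\min\{1,G/(2\xi)\}$ with $G(U)=\kappa$ gives $\hat w=\min\{1,\kappa/(2\sqrt{U\xi})\}$. The condition $\int_0^Ud\xi/\hat w=1$ forces $U>\kappa/2$ and $\kappa^2/(12U)+4U^2/(3\kappa)=1$. The left-hand side increases for $U>\kappa/2$, so $U=12/17$. The optimal wall therefore moves with speed $\min\{1,\sqrt{3/(17u)}\}$.

**Example 7.7 (the effective Hamiltonian detects the exact threshold).** Let $\mu=\delta_0$, $W=[-2,2]$, and
$$J[w]=2\big(x(1)-u(1)\big)+\int_0^1\big[\kappa(\lambda-1)^2-(w-1)^2\big]dt .$$
Consider $\bar w\equiv1$, for which $\bar\lambda\equiv1$ and $J[\bar w]=0$. For every $\kappa$, all conditions except (v) hold with $P=(-2,2)$ and $q=2$. These multipliers are forced by (i) and (ii), and they give $p=0$ and $\bar H=0$.

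For constant profiles, Proposition 4.1(iii) gives
$$H^\sharp=-(\kappa-1)(w-1)^2\ \text{ if }w\ge0,\qquad H^\sharp=-(1+|w|)(\kappa-1-|w|)\ \text{ if }w<0 .$$
These values are nonpositive as soon as $\kappa\ge3$. The profile equal to $-2$ on $[0,\frac12)$ and to $2$ on $[\frac12,1)$ gives $H^\sharp=5-\kappa$. By (v), $\bar w$ is not a local minimizer for $\kappa<5$.

Now let $\kappa\ge5$. Along any trajectory, at a.e. time, either $\lambda=w$ or $\lambda=0$. In both cases $\ell\ge-2(\lambda-w)=-2\dot s$. Hence $J\ge0$, and $\bar w$ is a global minimizer. So condition (v) characterizes the optimality of $\bar w$ in this family, while its restriction to constant profiles does not.

For $\kappa=5$ and $w=-2$, we have $H(t,\bar z,p,\bar\lambda,w)=9$ and $H(t,\bar z,p,0,w)=4$. Both values exceed $\bar H$ at a global minimizer. Thus (v) becomes false if the reaction is frozen at $\bar\lambda$, and also if the return phase $r>1$ is omitted from (4.3).

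## References

[1] Bettiol, P., Khalil, N.: Necessary optimality conditions for average cost minimization problems, *Discrete Contin. Dyn. Syst. Ser. B* **24** (2019), 2093–2124.

[2] Brokate, M., Christof, C.: Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, arXiv:2503.17740 (2025).

[3] Brokate, M., Krejčí, P.: Optimal control of ODE systems involving a rate independent variational inequality, *Discrete Contin. Dyn. Syst. Ser. B* **18** (2013), 331–348.

[4] Cao, T. H., Colombo, G., Mordukhovich, B. S., Nguyen, D.: Optimization of fully controlled sweeping processes, *J. Diff. Eq.* **295** (2021), 138–186.

[5] Cao, T. H., Mordukhovich, B. S., Nguyen, T., Phung, T.: Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327 (2026).

[6] Colombo, G., Henrion, R., Hoang, N. D., Mordukhovich, B. S.: Optimal control of the sweeping process, *Dyn. Contin. Discrete Impuls. Syst. Ser. B* **19** (2012), 117–159.

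[7] Colombo, G., Henrion, R., Hoang, N. D., Mordukhovich, B. S.: Optimal control of the sweeping process over polyhedral controlled sets, *J. Diff. Eq.* **260** (2016), 3397–3447.

[8] de Pinho, M. d. R., Ferreira, M. M. A., Smirnov, G.: A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set, *J. Optim. Theory Appl.* **199** (2023), 273–297.

[9] Desch, W., Turi, J.: The stop operator related to a convex polyhedron, *J. Diff. Eq.* **157** (1999), 329–347.

[10] Di Marino, S., Maury, B., Santambrogio, F.: Measure sweeping processes, *J. Convex Anal.* **23** (2016), 567–601.

[11] Henrion, R., Jourani, A., Mordukhovich, B. S.: Controlled polyhedral sweeping processes: existence, stability, and optimality conditions, *J. Diff. Eq.* **366** (2023), 408–443.

[12] Hoang, N. D., Mordukhovich, B. S.: Extended Euler–Lagrange and Hamiltonian conditions in optimal control of sweeping processes with controlled moving sets, *J. Optim. Theory Appl.* **180** (2019), 256–289.

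[13] Krejčí, P., Vladimirov, A.: Lipschitz continuity of polyhedral Skorokhod maps, *Z. Anal. Anwend.* **20** (2001), 817–844.

[14] Moreau, J.-J.: Evolution problem associated with a moving convex set in a Hilbert space, *J. Diff. Eq.* **26** (1977), 347–374.

[15] Pontryagin, L. S., Boltyanskii, V. G., Gamkrelidze, R. V., Mishchenko, E. F.: *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

[16] Rockafellar, R. T., Wets, R. J-B.: *Variational Analysis*, Springer, Berlin, 1998.

[17] Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.* **25** (2000), 1–22.

[18] Warga, J.: *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
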